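# Rotation averaging and projection onto cones

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof that if finitely many rotations lie in a convex subset of SO(3), then so does every global minimum of a sum of strictly increasing functions of the distances to them. The proof projects the two quaternions of a rotation onto a cone and adds the results. It also covers data in the closure of the set, apart from an explicit family of configurations involving half-turns. The original statement by Hartley, Trumpf and Dai places every minimum in the relative interior and is false as printed. We give counterexamples, and recover that conclusion under a condition on derivatives, for data outside the exceptional family that do not lie in one supporting plane.**

## I. INTRODUCTION

To average rotations $R_1,\dots,R_n$ is to minimize a cost such as

$$F(R)=\sum_{i=1}^n f_i\big(d_\angle(R_i,R)\big),\qquad R\in \mathrm{SO}(3), \tag{1}$$

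where $d_\angle$ is the angular distance and each $f_i:[0,\pi]\to\mathbb R$ is strictly increasing. There may be many local minima, so it is useful to know in advance where the global ones lie.

In Euclidean space the minima lie in the convex hull of the data, because any point outside the hull can be moved closer to all the data at once. This dominance principle goes back to Fejér and Kuhn; see Wendell and Hurter [10]. Aly et al. [2] and Drezner [3] treat the sphere, and Afsari [1] treats $L^p$-means of data in a sufficiently small ball of a Riemannian manifold. Mixon et al. [7] identify a global least-squares mean in $\mathbb R^d/\pm$ for vectors with pairwise nonnegative inner products, a condition that also appears below.

For arbitrary convex sets $C\subset\mathrm{SO}(3)$, the location theorem was announced by Hartley, Trumpf and Dai [5, Theorem 5]. They assert that if $n\ge2$, the $f_i$ are equal and the $R_i$ lie in the closure $\bar C$, then every global minimum lies in the relative interior $\mathrm{ri}(C)$. Their proof, omitted there, is based on the law of cosines. The later paper with Li [6] proves the version in which both the data and the minima lie in $C$. (We quote [6] from memory; nothing below depends on it.)

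The assertion in [5] cannot be proved literally, since it fails for two rotations about a common axis (Section V). Keeping its hypotheses, and allowing different $f_i$, we prove the following.

1) If the data lie in $C$, so does every global minimum. The same holds for $\mathrm{ri}(C)$.
2) If the data lie in $\bar C$, so does every global minimum, unless the data are *split* in the sense of Definition 2. This exception cannot be made smaller for costs of the form (1).
3) If the data are not split, $f_i'>0$ on $(0,\pi)$ and $f_i'(0)=0$, then the global minima lie in $\mathrm{ri}(C)$ exactly when no supporting plane of $C$ contains all the data.

Our main contribution is the proof of the first two statements, which needs no regularity of the $f_i$. The obstacle in $\mathrm{SO}(3)$ is that shortest paths from a rotation to different data points may go opposite ways around the group. We avoid it with one formula: a rotation with quaternions $\pm x$ is compared with the rotation represented by

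$$P(x)+P(-x),$$

where $P$ is the projection onto the cone generated by suitably chosen quaternions of the data. The parallelogram law then replaces spherical trigonometry. There are no cases according to which geodesic is shorter, and no bounds on the size of convex sets are needed.

For a self-dual cone, $P(x)+P(-x)$ is the familiar absolute value arising from Moreau's decomposition [8]; see Németh and Németh [9] and Ferreira et al. [4] for related constructions. We borrow this expression and apply it to cones that are only contained in their duals.

## II. DISTANCES AND QUATERNIONS

For nonzero $u\in\mathbb R^4$, let $[u]$ be the rotation with unit quaternions $\pm u/\|u\|$. For $A\subset\mathbb R^4$, put $[A]=\{[u]: u\in A,\ u\ne0\}$. We use two standard facts. First, the angular distance takes values in $[0,\pi]$ and satisfies

$$\cos\frac{d_\angle([u],[q])}{2}=\frac{|\langle u,q\rangle|}{\|u\|\,\|q\|}. \tag{2}$$

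In particular, distance $\pi$ corresponds to orthogonality. Second, geodesics are the images of great circles. If $\langle u,q\rangle>0$, the short geodesic segment from $[u]$ to $[q]$ consists of the rotations $[\alpha u+\beta q]$ with $\alpha,\beta\geq0$ not both zero.

The chordal and quaternion distances are $2\sqrt2\sin(d_\angle/2)$ and $2\sin(d_\angle/4)$. Hence (1) includes the $L^p$ costs for all three distances.

## III. CONVEX SETS AND CONES

*Definition 1:* A non-empty set $C\subset \mathrm{SO}(3)$ is *convex* if any two of its points are at distance less than $\pi$ and the short segment between them lies in $C$.

This agrees with [5, Definition 1]. The long segment cannot also lie in $C$, because it contains two points at distance $\pi$.

*Lemma 1:* Every convex set $C$ equals $[K]$ for a convex cone $K\subset\mathbb R^4\setminus\{0\}$ with $\langle u,q\rangle>0$ for all $u,q\in K$.

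*Proof:* Fix $e$ with $[e]\in C$ and let

$$K=\{u:\ \langle u,e\rangle>0,\ [u]\in C\}.$$

Representatives of points of $C$ are never orthogonal, so $[K]=C$. Let $u,q\in K$. If $\langle u,-q\rangle>0$, then $\langle q,e\rangle u+\langle u,e\rangle(-q)$ represents a point of the short segment from $[u]$ to $[q]$ and is orthogonal to $e$, which is impossible. So $\langle u,q\rangle>0$, and the convexity of $C$ puts all positive combinations of $u$ and $q$ in $K$. ∎

By compactness of the unit sphere, $\bar C=[\bar K]$. Inner products in $\bar K$ are nonnegative, so each point of $\bar C$ has exactly one unit quaternion in $\bar K$.

*Lemma 2 (Two projections):* Let $L$ be a closed convex cone with $\langle u,q\rangle\ge0$ for all $u,q\in L$. Let $x$ be a unit vector, let $a$ and $b$ be the points of $L$ nearest to $x$ and $-x$, and put $y=a+b$. Then

$$\langle y,q\rangle\ge|\langle x,q\rangle|\quad\text{for all } q\in L, \tag{3}$$

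$$\|y\|^2=1-\|x-(a-b)\|^2. \tag{4}$$

*Proof:* Let $q\in L$. The cone contains $a+tq$ for $t\ge0$ and $a+ta$ for $t\ge-1$. Differentiating the squared distance to $x$ at $t=0$, and doing the same for $b$ and $-x$, gives

$$\langle a,q\rangle\ge\langle x,q\rangle,\quad \langle x,a\rangle=\|a\|^2,\qquad \langle b,q\rangle\ge-\langle x,q\rangle,\quad \langle x,b\rangle=-\|b\|^2 .$$

Since $\langle a,q\rangle$ and $\langle b,q\rangle$ are nonnegative, the two inequalities give (3). The two equalities and the parallelogram law give

$$\|x-(a-b)\|^2=1-2\|a\|^2-2\|b\|^2+\|a-b\|^2=1-\|a+b\|^2. \qquad ∎$$

## IV. THE MAIN RESULTS

Let $C=[K]$ be as in Lemma 1, and let $R_1,\dots,R_n\in\bar C$ have unit quaternions $r_i\in\bar K$. Put

$$L=\Big\{\sum_i\lambda_ir_i:\ \lambda_i\ge0\Big\},\qquad H=[L]\subset\bar C .$$

The cone $L$ is finitely generated, hence closed, and Lemma 2 applies to it. If the $R_i$ lie in $C$, then $L\setminus\{0\}\subset K$. In that case $H\subset C$, and $H$ is the convex hull of the data.

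*Definition 2:* The data are *split* if there are indices $j,k$ such that every $R_i$ is at distance $\pi$ from $R_j$ or from $R_k$.

Taking $i=j$ shows that $d_\angle(R_j,R_k)=\pi$. Thus data lying in $C$ are never split.

*Theorem 1 (Location of global minima):* Let $C$ be convex, let $R_1,\dots,R_n\in\bar C$, and let the $f_i$ be strictly increasing. Let $X$ be a global minimum of (1). Then $H$ contains a global minimum, and $X$ itself lies in $H$ unless the data are split. In particular, if all $R_i$ lie in $C$, then $X\in C$.

*Proof:* Write $X=[x]$ with $\|x\|=1$ and take $a,b,y\in L$ from Lemma 2. If $y=0$, then (3) puts $X$ at distance $\pi$ from every $R_i$, and $F(R_1)<F(X)$. So $y\neq0$, and (3) and (4) give

$$\frac{\langle y,r_i\rangle}{\|y\|}\ \ge\ \langle y,r_i\rangle\ \ge\ |\langle x,r_i\rangle|\qquad\text{for all } i. \tag{5}$$

By (2), the rotation $[y]\in H$ is at least as close as $X$ to every $R_i$. It is therefore a global minimum, and since the $f_i$ are strictly increasing, equality holds throughout (5).

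Some $\langle y,r_i\rangle$ is nonzero, because $y$ is a nonzero combination of the $r_i$. Hence $\|y\|=1$, and $x=a-b$ by (4). If $a=0$ or $b=0$, then $X\in H$.

Otherwise, choose $r_j$ occurring with positive coefficient in $a$, and $r_k$ likewise in $b$. Equality in (5) reads

$$\langle a,r_i\rangle+\langle b,r_i\rangle=|\langle a,r_i\rangle-\langle b,r_i\rangle|,$$

so each $r_i$ is orthogonal to $a$ or to $b$. As inner products in $L$ are nonnegative, it is orthogonal to $r_j$ or to $r_k$. The data are then split. ∎

This completes the proof of the location theorem, and we turn to the relative interior. Let $V$ be the linear span of $K$. As in [5], $\mathrm{ri}(C)$ is the interior of $C$ in $[V]$. The map $u\mapsto[u]$ from $V\setminus\{0\}$ to $[V]$ is continuous and open, so the definition of $K$ gives $\mathrm{ri}(C)=[\mathrm{ri}(K)]$. This set is again convex. Applying Theorem 1 to it shows that *if the data lie in $\mathrm{ri}(C)$, then so does every global minimum.*

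For data on the boundary more is required. Call $[v^\perp]$ a *supporting plane* of $C$ if it meets $\bar C$ and $\langle v,\cdot\rangle$ is nonnegative but not identically zero on $K$. By the supporting hyperplane theorem for the cone $K$ in $V$, a point of $\bar C$ lies outside $\mathrm{ri}(C)$ exactly when it lies in a supporting plane.

*Theorem 2 (Relative interior):* In the setting of Theorem 1, suppose that the data are not split, that each $f_i$ has a positive derivative on $(0,\pi)$, and that $f_i'(0)=0$ for every $i$ with $R_i=X$. Then $X$ has a unit quaternion

$$x=\sum_{i=1}^n\lambda_ir_i\qquad\text{with all }\lambda_i>0. \tag{6}$$

Moreover, $X\in\mathrm{ri}(C)$ if and only if no supporting plane of $C$ contains all the $R_i$.

*Proof:* By Theorem 1, $X=[x]$ for a unit vector $x\in L$. The set $I=\{i:\langle x,r_i\rangle>0\}$ is non-empty. The terms of (1) with $i\notin I$ take their largest possible values at $X$, so $X$ also minimizes the sum over $I$.

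For $i\in I$, the gradient at $x$ of $z\mapsto f_i(2\arccos\langle z,r_i\rangle)$ on the unit sphere is

$$-w_i\big(r_i-\langle x,r_i\rangle x\big)\qquad\text{with } w_i>0.$$

Indeed, if $\theta_i=d_\angle(R_i,X)>0$, then $w_i=2f_i'(\theta_i)/\sin(\theta_i/2)$. If $\theta_i=0$, then both the gradient and the bracket vanish, and we take $w_i=1$. The gradients sum to zero, so

$$\Big(\sum_{i\in I}w_i\langle x,r_i\rangle\Big)x=\sum_{i\in I}w_ir_i .$$

Every $r_k$ with $k\notin I$ is orthogonal to $x$, and hence to every $r_j$ with $j\in I$. Any such pair $j,k$ would make the data split. So $I$ contains all indices, which proves (6).

If $\langle v,\cdot\rangle\ge0$ on $K$, then (6) shows that $\langle v,x\rangle=0$ exactly when $\langle v,r_i\rangle=0$ for all $i$. Thus a supporting plane contains $X$ exactly when it contains all the data. ∎

We also obtain the location statement of [5, Corollary 1], for distinct data and a wider class of means.

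*Corollary 1:* Let the $R_i$ be not all equal, with $d_\angle(R_i,S)\le\delta<\pi/2$, and let $p>1$. Every global $L^p$-mean $X$ for the angular, chordal or quaternion distance satisfies $d_\angle(X,S)<\delta$.

*Proof:* Let $s$ be a unit quaternion of $S$. The closed ball of radius $\delta$ about $S$ is $[K]$ for the convex cone $K=\{u\neq0:\langle u,s\rangle\ge\|u\|\cos(\delta/2)\}$. Angles in $K$ are at most $\delta$, so the ball is convex and Theorem 2 applies. In (6), the strict triangle inequality gives $\sum_i\lambda_i>1$. Hence $\langle x,s\rangle\ge\sum_i\lambda_i\cos(\delta/2)>\cos(\delta/2)$. ∎

## V. THE EXCEPTIONAL CASES

### A. Counterexamples to the Printed Statement

Let $R(t)$ be the rotation through $t$ about a fixed axis. Each example below has $n=2$ and $f_1=f_2=f$. It satisfies the hypotheses of [5, Theorem 5], and violates just one of our additional conditions.

1) *The derivative at zero.* Let $C=\{R(t):0\le t\le1\}$, $R_1=R(0)$, $R_2=R(1)$ and $f(t)=t$. The triangle inequality gives $F\ge1$. Both endpoints attain this value, and neither lies in $\mathrm{ri}(C)$. For $f(t)=\sqrt t$ they are the only global minima.

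2) *Data in a supporting plane.* With the same $C$, let $R_1=R_2=R(0)$ and $f(t)=t^2$. The only global minimum is $R(0)\notin\mathrm{ri}(C)$.

3) *Split data.* Let $C=\{R(t):0<t<\pi\}$, $R_1=R(0)$, $R_2=R(\pi)$ and $f(t)=t^2$; compare [7, Example 2.4]. The distances from any rotation to $R_1$ and $R_2$ sum to at least $\pi$, so $F\ge\pi^2/2$. This value is attained at $R(-\pi/2)$, which is not even in $\bar C$. Here $C$ is convex but $\bar C$ is not.

### B. Sharpness of the Splitting Condition

*Proposition 1:* For any convex $C$ and any split data in $\bar C$, there are strictly increasing $f_i$ for which (1) has a global minimum outside $\bar C$.

*Proof:* Take $j,k$ as in Definition 2, so that $r_j\perp r_k$, and put $X_\pm=[r_j\pm r_k]$. Each $r_i$ is orthogonal to $r_j$ or $r_k$, so $F(X_+)=F(X_-)$ for any choice of the $f_i$. By (2) and Bessel's inequality, $X_\pm$ are the only rotations within $\pi/2$ of both $R_j$ and $R_k$.

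Take $f_i(t)=t$, except that $n\pi$ is added to $f_j(t)$ and $f_k(t)$ for $t>\pi/2$. Then $F(X_\pm)<n\pi$, while $F\geq n\pi$ elsewhere, so $X_-$ is a global minimum. Each of $\pm(r_j-r_k)$ has a negative inner product with $r_j$ or $r_k$. Neither lies in $\bar K$, and so $X_-\notin\bar C$. ∎

## VI. CONCLUSIONS

The location theorem for rotation averages follows from lifting a convex set to a cone, projecting twice and applying the parallelogram law. The equality case of the same calculation identifies the boundary data for which a minimum can leave the closure of the set. For all other data, and under the derivative assumptions of Theorem 2, the stationarity equation decides whether the minimum lies in the relative interior.
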